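\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{Online Regression over Convex Hulls}
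\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much harder online regression can be than regression with i.i.d.\ data when the benchmark is the convex hull of a dictionary. Suppose that the hull has classical entropy $O(\delta^{-p})$ and the dictionary has sequential entropy $O(\beta^{-a})$, with $p,a\in(0,2)$. We prove that the hull has sequential entropy $O(\delta^{-q})$, where $1-q/2=(1-p/2)(1-a/2)$, and that minimax regret under curved losses is $O(n^{q/(q+2)})$. This rate is attained for every $p\in[1,2)$ and every $a$. For a parametric dictionary, adversarial and i.i.d.\ data lead to the same square-loss regret up to one logarithm, and we express this regret through the largest minors of the dictionary.

For binary dictionaries we obtain a sequential version of the Ball--Pajor theorem. Regret is either linear or $O(n^{v/(2v+1)})$, where $v$ is the VC dimension. The Littlestone dimension decides between the two cases, but otherwise it affects only the constant in this bound.
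\end{abstract}

\section{Introduction}

In online regression, a forecaster observes a covariate $x_t\in\X$, announces a prediction $\pred_t$, and then learns the outcome $y_t$. Nothing is assumed about the origin of the data. After $n$ rounds the forecaster is compared with a class $\F$ of functions through its regret
\begin{equation}\label{eq:regret}
\sum_{t=1}^n \ell(\pred_t,y_t)-\inf_{f\in\F}\sum_{t=1}^n\ell(f(x_t),y_t).
\end{equation}

Rakhlin and Sridharan \cite{RS14,RS15} showed that a curved loss permits regret well below $\sqrt n$. If the \emph{sequential} entropy of $\F$ at scale $\delta$ is $O(\delta^{-p})$ with $p<2$, then regret per round under square loss is $O(n^{-2/(2+p)})$. The same formula, with \emph{classical} entropy, governs excess risk for i.i.d.\ data \cite{RST17}. They concluded that the two frameworks have the same rates when the two entropies agree, and asked for a better understanding of this phenomenon.

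To use their conclusion one must know when the entropies agree. Sequential entropy is a supremum over binary trees and is hard to compute, and the agreement can fail completely. Monotone functions on an interval have $p=1$ in the classical sense, yet they cannot be learned online \cite{KKM16}.

We answer this question for the class $\F$ of all combinations $\sum_i c_ih_i$, with $\sum_i|c_i|\le1$, of elements of a dictionary $\cH$. Voting classifiers, tree ensembles, functions of bounded variation and two-layer networks of unbounded width all have this form. The classical entropy of such hulls has a well-developed theory \cite{Dudley87,BP90,CKP99}. In the online setting, the general tool has been the invariance of sequential Rademacher complexity under convex hulls, and this tool cannot go below $\sqrt n$. Our results can be summarized as follows.

\begin{corollary}[Informal]\label{cor:informal}
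Let $\F$ be the symmetric convex hull of $\cH$, and consider square loss.
\begin{itemize}
\item If $\F$ has classical entropy $O(\delta^{-p})$ and $\cH$ has sequential entropy $O(\beta^{-a})$, with $p,a\in(0,2)$, then $\F$ has sequential entropy $O(\delta^{-q})$ and regret $O(n^{q/(q+2)})$, where
\begin{equation}\label{eq:q}
q=p+a-\frac{pa}{2}.
\end{equation}
For every $p\ge1$ and every $a$, some dictionary attains this rate.
\item If $\cH$ is parametric, then minimax regret on arbitrary sequences is within a factor $O(\log n)$ of minimax regret on well-specified i.i.d.\ data.
\item If $\cH$ is binary, with VC dimension $v$ and finite Littlestone dimension, then regret is $O(n^{v/(2v+1)})$. This is best possible for every $v$, even for i.i.d.\ data.
\end{itemize}
\end{corollary}

Formula \eqref{eq:q} has two consequences. First, $q<2$. A convex class therefore has a sequential entropy exponent below $2$ as soon as its classical exponent and the sequential exponent of a generating set are both below $2$. Both conditions are plainly necessary. So, to decide whether the fast rates of \cite{RS15} apply, it suffices to examine trees for the generators alone.

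Second, $q>\max\{p,a\}$. Regret against the hull is at least regret against the dictionary, and at least regret against the hull on i.i.d.\ data. One might expect the larger of these two bounds to be the truth. In fact the two difficulties can compound, and \eqref{eq:q} gives the exact worst case when $p\geq 1$.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds, and Section~\ref{sec:rates} combines them into rates. Section~\ref{sec:alg} describes a forecaster, and Section~\ref{sec:related} discusses earlier work. Proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions and Definitions}

Throughout, $\cH$ is a nonempty set of functions $\X\to[-1,1]$, and
\[
\F=\Big\{\sum_{i=1}^M c_ih_i:\ M\ge1,\ h_i\in\cH,\ \sum_i|c_i|\le1\Big\}.
\]
Predictions lie in $[-1,1]$ and outcomes in a bounded set $\Y\subset\R$. We write $V_n$ for the smallest bound on \eqref{eq:regret} that a forecaster can guarantee on all sequences of length $n$. Upper bounds on $V_n$ also apply to the ordinary convex hull of $\cH$ and to the pointwise closure of $\F$.

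For the upper bounds we adopt the assumptions of \cite{RS15} with quadratic curvature. The loss is convex in its first argument, and under every distribution on $\Y$ the expected loss has a global minimizer in $[-1,1]$. For some $G,K>0$ and all $u,u'\in[-1,1]$, $y\in\Y$,
\[
|\partial\ell(u,y)|\le G,\qquad
\ell(u',y)\ge\ell(u,y)+\partial\ell(u,y)(u'-u)+K(u'-u)^2 .
\]
All lower bounds are for square loss with $\Y=[-1,1]$, which satisfies these assumptions with $G=4$ and $K=1$. Logarithms are natural. On $\R^n$ we use the normalized norm $\|u\|^2=\frac1n\sum_tu_t^2$.

\subsection{Classical Complexities}

The classical entropy of the hull is
\[
\Ent(\delta)=\sup_\mu\ \log N(\delta,\F,L_2(\mu)),
\]
where $\mu$ ranges over finitely supported probability measures on $\X$ and $N$ is the least number of closed balls of radius $\delta$ that cover the class. We also use the largest minors of the dictionary,
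\[
\Lambda_k=\sup_{h_1,\dots,h_k\in\cH}\ \sup_{x_1,\dots,x_k\in\X}\big|\det\big(h_i(x_j)\big)_{i,j\le k}\big|^{1/k}.
\]
Hadamard's inequality gives $\Lambda_k\le\sqrt k$. Neither quantity involves an ordering of the covariates.

\subsection{Sequential Complexities}

We follow \cite{RST15}. A tree $\x$ of depth $n$ assigns to each path $\epsilon\in\{\pm1\}^n$ a sequence $\x(\epsilon)=(\x_1(\epsilon),\dots,\x_n(\epsilon))$ in which $\x_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. A set of real-valued trees is a $\beta$-cover of a class $\mathcal G$ on $\x$ if, for every $g\in\mathcal G$ and every $\epsilon$, it contains a tree $\bv$ with $\|g(\x(\epsilon))-\bv(\epsilon)\|\le\beta$. The size of the smallest cover, maximized over $\x$, is $\cN_2(\beta,\mathcal G,n)$. Its logarithm is the sequential entropy.

A tree $\x$ is $\beta$-shattered by $\mathcal G$ if there is a real-valued tree $\bs$ such that each path $\epsilon$ admits $g\in\mathcal G$ with $\epsilon_t(g(\x_t(\epsilon))-\bs_t(\epsilon))\ge\beta/2$ for all $t$. The largest depth of such a tree is $\fat_\beta(\mathcal G)$. For a $\{0,1\}$-valued class, $\fat_1$ is the Littlestone dimension.

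The sequential complexity of the dictionary enters our bounds through
\[
S_n(\beta)=\log\cN_2(\beta,\cH,n)+\log\frac4\beta,
\qquad
J_n(\beta)=\int_0^{\min\{\beta,1\}}\sqrt{S_n(u)}\,du .
\]
A grid in $[-1,1]^n$ shows that $S_n(u)\le(n+1)\log(4/u)$ for $u\le1$, so the integral is finite.

We use the following bound, in which $\epsilon$ is uniformly distributed.

\begin{lemma}[{\cite[Lemma 3]{RS15}}]\label{lem:offset}
With $\x$ ranging over $\X$-valued trees and $\bmu$ over $[-1,1]$-valued trees of depth $n$,
\[
V_n\le\sup_{\x,\bmu}\ \E\sup_{f\in\F}\ \sum_{t=1}^n\Big[2G\epsilon_t\big(f(\x_t(\epsilon))-\bmu_t(\epsilon)\big)-K\big(f(\x_t(\epsilon))-\bmu_t(\epsilon)\big)^2\Big].
\]
\end{lemma}

\section{Upper Bounds}\label{sec:upper}

We approximate elements of $\F$ by random trees with the correct mean. Unbiasedness matters because it makes an error of size $\delta$ cost $n\delta^2$ in regret, rather than $n\delta$.

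\begin{definition}\label{def:code}
A \emph{code} is a countable family of real-valued trees $\w$ with lengths $|\w|$ satisfying $\sum_\w e^{-|\w|}\le1$. It is an \emph{$(L,\delta)$-code} for $\F$ on $\x$ if, for every $f\in\F$ and every path $\epsilon$, there is a random member $\w$ of the family with
\[
\E\,\w(\epsilon)=f(\x(\epsilon)),\qquad
\E\|\w(\epsilon)-f(\x(\epsilon))\|^2\le\delta^2,\qquad
\E|\w|\le L .
\]
In a \emph{seeded} code, the family and the lengths may depend on a random seed whose law does not depend on $f$ or $\epsilon$. The three expectations then include the seed.
\end{definition}

\begin{lemma}\label{lem:code}
Suppose that $\F$ has a seeded $(L,\delta)$-code on every tree of depth $n$. Then:
\begin{enumerate}
\item[(a)] $V_n\le(2G^2/K)L+Kn\delta^2$;
\item[(b)] if $\fat_{4\delta}(\F)\ge n$, then $n\le8L$;
\item[(c)] if the codes use no seed, then $\log\cN_2(2\delta,\F,n)\le2L$.
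\end{enumerate}
\end{lemma}

In Definition~\ref{def:code}, the member of the code is chosen with knowledge of the whole path. Only its description has to be decoded online. We can therefore use the Euclidean geometry of a fixed sample to select a few dictionary elements, and pay the sequential price only for naming them. The next two lemmas carry out the selection. The first adapts a volume argument from the analysis of greedy algorithms \cite{SX22,LS24}.

\begin{lemma}\label{lem:minors}
Let $k\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $\Ent(\delta)\le k$, then $\Lambda_k\le6k\delta$.
\item[(b)] For all $x_1,\dots,x_n\in\X$, there is a subspace of $\R^n$ of dimension at most $k$ that lies within distance $2\Lambda_k/\sqrt k$ of $(h(x_t))_{t\le n}$ for every $h\in\cH$.
\end{enumerate}
\end{lemma}

The second lemma is a form of balanced sampling \cite{DT04,Bansal19}. It sparsifies a convex combination while making no error at all along a given subspace.

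\begin{lemma}\label{lem:balanced}
Let $a_1,\dots,a_M$ be vectors in a Euclidean space, each within distance $\eta$ of a subspace of dimension at most $k$, where $k\ge1$. For every probability vector $\lambda\in\R^M$ there is a random probability vector $\tilde\lambda$, with at most $3k+1$ nonzero entries, such that
\[
\E\tilde\lambda=\lambda
\qquad\text{and}\qquad
\E\Big\|\sum_i(\tilde\lambda_i-\lambda_i)a_i\Big\|^2\le\frac{2\eta^2}{k}.
\]
\end{lemma}

The subspace in Lemma~\ref{lem:minors} depends on future covariates and could be very expensive to describe. The code never describes it. It records only the outcome of the sampling. This leads to our main inequality, which needs no regularity of either entropy.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$, and let $k\ge1$ be an integer with $\Ent(\delta)\le k$ or, more generally, with $\Lambda_k\le6k\delta$. Put $L=17\,\delta^{-2}J_n(\delta\sqrt k)^2$. Then $\F$ has an $(L,20\delta)$-code on every tree of depth $n$. Consequently,
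\[
\log\cN_2(40\delta,\F,n)\le34\,\frac{J_n(\delta\sqrt k)^2}{\delta^2},
\qquad
V_n\le\frac{34G^2}{K}\,\frac{J_n(\delta\sqrt k)^2}{\delta^2}+400Kn\delta^2 .
\]
\end{theorem}

When $J_n(\beta)$ is of order $\beta\sqrt{S_n(\beta)}$ and $\delta\sqrt k\le 1$, the entropy bound is of order $k\,S_n(\delta\sqrt k)$. In words, the sequential entropy of the hull is at most its classical entropy $k$, multiplied by the sequential entropy of the dictionary at the \emph{coarser} scale $\delta\sqrt k$.

For a binary dictionary of Littlestone dimension $d$, naming one element can cost $d\log n$. The logarithm disappears if all selected elements are named together, as a multiset, by a code that follows the branching of $\cH$ along the observed covariates.

\begin{theorem}\label{thm:littlestone}
Let $\cH$ be $\{0,1\}$-valued, with VC dimension at most $v$ and Littlestone dimension at most $d$, where $v,d\ge1$. For all $n\ge1$ and $\beta\in(0,1]$,
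\[
V_n\le C\,(d^2n)^{v/(2v+1)},
\qquad
\fat_\beta(\F)\le C'\,(d/\beta)^{2v/(v+1)},
\]
where $C$ depends only on $v,G,K$, and $C'$ only on $v$.
\end{theorem}

The exponent $2v/(v+1)$ is the one in the classical entropy bound for convex hulls of VC classes \cite{BP90,vdVW96}.

\section{Lower Bounds}\label{sec:lower}

Let $V_n^{\mathrm{iid}}$ be the minimax expected regret under square loss when the pairs $(x_t,y_t)$ are drawn independently from an unknown distribution whose regression function belongs to $\F$. Clearly $0\le V_n^{\mathrm{iid}}\le V_n$. Large minors are an obstacle already in this easier problem.

\begin{lemma}\label{lem:iid}
There is an absolute constant $c>0$ such that, for every dictionary and all $k,n\ge1$,
\[
V_n^{\mathrm{iid}}\ge c\min\Big\{k,\ \frac{n\Lambda_k^2}{k^2}\Big\}-2 .
\]
\end{lemma}

Applied to hyperplanes in finite projective spaces, the lemma shows that the exponents of $n$ and $\beta$ in Theorem~\ref{thm:littlestone} are optimal.

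\begin{lemma}\label{lem:projective}
For every integer $v\ge1$ there are $c_v>0$ and a binary dictionary, with VC and Littlestone dimensions at most $v$, such that $V_n^{\mathrm{iid}}\ge c_vn^{v/(2v+1)}-2$ for all $n$, and $\fat_\beta(\F)\ge c_v\beta^{-2v/(v+1)}$ for all $\beta\in(0,1]$.
\end{lemma}

The product in Theorem~\ref{thm:main} requires an adaptive adversary. Ours runs $k$ binary searches in parallel, one for each of $k$ decision stumps, and mixes the stumps with a Hadamard matrix. Every step of the searches then presents the forecaster with a fresh $k$-dimensional regression problem.

\begin{theorem}\label{thm:lower}
Let $p\in[1,2)$, $a\in(0,2)$ and $q=p+a-pa/2$. There are a dictionary $\cH$ and constants $A,c>0$ such that, for all $\delta,\beta\in(0,1]$ and $n\ge1$,
\begin{equation}\label{eq:hyp}
\Ent(\delta)\le A\delta^{-p},\qquad \log\cN_2(\beta,\cH,n)\le A\beta^{-a},
\end{equation}
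and $V_n\ge c\,n^{q/(q+2)}$ under square loss.
\end{theorem}

\section{Minimax Rates}\label{sec:rates}

\subsection{Nonparametric dictionaries}

Theorems~\ref{thm:main} and~\ref{thm:lower} together give the first part of Corollary~\ref{cor:informal}.

\begin{theorem}\label{thm:rates}
Suppose that \eqref{eq:hyp} holds with $p,a\in(0,2)$, and let $q=p+a-pa/2$. For all $\delta\in(0,1]$ and $n\ge1$,
\[
\log\cN_2(\delta,\F,n)\le C\delta^{-q},\qquad
\fat_\delta(\F)\le C\delta^{-q},\qquad
V_n\le Cn^{q/(q+2)},
\]
where $C$ depends only on $A,p,a,G,K$. If $p\ge1$, then for square loss the regret bound is attained up to a constant factor by some dictionary.
\end{theorem}

For example, take $p=a=1$. Regret against the dictionary is $O(n^{1/3})$ by \cite{RS14}, and cumulative excess risk against the hull on i.i.d.\ data is $O(n^{1/3})$ by \cite{RST17}. Regret against the hull on arbitrary sequences can be of order $n^{3/7}$, and it is never larger.

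\subsection{Parametric dictionaries}

When the dictionary is small, the upper and lower bounds nearly match for each individual class. Define
\[
P(m)=\min_{k\ge1}\Big\{k+\frac{m\Lambda_k^2}{k^2}\Big\},
\qquad
D=\log\cN_2(1/n,\cH,n)+\log(4n).
\]

\begin{theorem}\label{thm:param}
There are absolute constants $c,C>0$ such that, for square loss, every dictionary and every $n$,
\[
cP(n)-2\ \le\ V_n^{\mathrm{iid}}\ \le\ V_n\ \le\ C\,D\,P(n/D)\ \le\ C\,D\,P(n).
\]
\end{theorem}

Thus $n$ adversarial rounds cost, up to constants, no more than $D$ separate i.i.d.\ problems of length $n/D$. Remark~\ref{rem:D} in the appendix shows that this dependence on $D$ can be attained.

If $\cH$ is indexed by a bounded subset of $\R^m$, and is uniformly Lipschitz in the parameter, then $D=O(m\log n)$ for $n\geq 2$. This covers two-layer networks of unbounded width with bounded inputs, bounded inner weights and $\ell_1$-bounded outer weights. For every Lipschitz activation and every such input domain, the online and i.i.d.\ regrets have the same exponent.

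\subsection{Binary dictionaries}

For voting classifiers we obtain a classification of all dictionaries.

\begin{corollary}\label{cor:binary}
Let $\cH$ be $\{0,1\}$-valued, and consider square loss.
\begin{enumerate}
\item[(a)] If $\cH$ is finite, then $V_n=O(\log n)$.
\item[(b)] If $\cH$ is infinite, with finite Littlestone dimension and VC dimension $v$, then $V_n=\Omega(n^{1/3})$ and $V_n=O(n^{v/(2v+1)})$. Moreover,
\[
\limsup_{n\to\infty}\frac{\log V_n}{\log n}=\frac1{3-2\theta},
\qquad\text{where}\quad
\theta=\limsup_{k\to\infty}\frac{\log\Lambda_k}{\log k}.
\]
\item[(c)] If $\cH$ has infinite Littlestone dimension, then $V_n\ge n/4$.
\end{enumerate}
\end{corollary}

In particular, $\sqrt n$ is never the correct order. The largest normalized minor of an incidence matrix equals its hereditary discrepancy up to polylogarithmic factors in the size of the matrix \cite{LSV86,Mat13}. Hence $\theta$ is the discrepancy exponent of the set system $\cH$, and known discrepancy estimates translate into regret rates. For instance, indicators of lines in the real plane have Littlestone dimension $2$, and $\theta=1/6$ by \cite{CL01}. Their hull has regret exponent $3/8$. For lines in finite projective planes, the exponent is $2/5$.

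\subsection{Other losses}

By \cite[Theorem 7]{RS15}, the sequential $\ell_\infty$ entropy of $\F$ is at most $\fat_\beta(\F)\log(2en/\beta)$. The upper bounds of \cite[Theorem 10]{RS15} for uniformly convex losses therefore apply to $\F$, with entropy exponent $q$ under Theorem~\ref{thm:rates} and $2v/(v+1)$ under Theorem~\ref{thm:littlestone}.

There is also a consequence for classification. Suppose that $y_t\in\{\pm1\}$ and that some $f\in\F$ satisfies $y_tf(x_t)\ge\gamma$ for all $t$. Littlestone's algorithm \cite{Lit88}, run on the functions consistent with this margin, makes at most $\fat_{2\gamma}(\F)$ mistakes. For a fixed Littlestone dictionary this is $O(\gamma^{-2v/(v+1)})$, in place of the familiar $O(\gamma^{-2})$.

\section{Algorithms}\label{sec:alg}

Our codes lead to explicit, though generally inefficient, forecasters. Suppose that every member $\w$ of a code is a \emph{strategy}, so that its value on round $t$ is a function of $x_1,\dots,x_t$, and that the same code works for all covariate sequences. This is true of the code for Theorem~\ref{thm:littlestone}. It is true of the code for Theorem~\ref{thm:main} when that code is built from covers of $\cH$ by strategies, such as nets in the supremum norm, with $S_n$ measuring the sizes of those covers.

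Consider square loss. Let $\bar w_t$ be the value of $\w$ on round $t$, clipped to $[-1,1]$. The aggregating algorithm \cite{Vovk01} predicts
\begin{equation}\label{eq:aa}
\pred_t=\frac12\log\frac{\sum_\w\pi_t(\w)\,e^{-(\bar w_t-1)^2/2}}{\sum_\w\pi_t(\w)\,e^{-(\bar w_t+1)^2/2}},
\qquad
\pi_t(\w)=\exp\Big(-|\w|-\frac12\sum_{s<t}(\bar w_s-y_s)^2\Big).
\end{equation}
For a seeded code, we average this prediction over the seed.

\begin{proposition}\label{prop:alg}
For an $(L,\delta)$-code consisting of strategies, forecaster \eqref{eq:aa} has regret at most $2L+n\delta^2$ on every sequence with outcomes in $[-1,1]$.
\end{proposition}

\section{Discussion and Related Work}\label{sec:related}

The classical entropy of convex hulls was studied by Dudley \cite{Dudley87}, Ball and Pajor \cite{BP90}, and Carl, Kyrezi and Pajor \cite{CKP99}. These arguments build on Maurey's sampling method \cite{Pisier81}, which we use at fine scales. Bousquet, Koltchinskii and Panchenko \cite{BKP02} split a hull into a finite-dimensional part and a small remainder, as we do. Siegel and Xu \cite{SX22} and Li and Siegel \cite{LS24} bound sparse approximation in a fixed Hilbert space by the entropy of the hull, and Lemma~\ref{lem:minors} follows their idea. The use of unbiased sparsification to compete with convex combinations is standard in aggregation \cite{Tsy03} and in online regression on $\ell_1$-balls \cite{GY14}. What is new in Theorem~\ref{thm:main} is the division of labor: classical geometry along each path determines how many elements are needed, and sequential covers determine the cost of each.

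In the online setting, fast nonparametric rates follow from entropy in the supremum norm \cite{Vovk06,GG15} or from sequential entropy \cite{RS14,RS15}. Jia, Polyanskiy and Rakhlin \cite{JPR25} prove corresponding lower bounds for general bounded classes. All of these results take the entropy of the benchmark class as an input. For the hull of an infinite binary dictionary, the entropy in the supremum norm is infinite. For Littlestone dictionaries, the best earlier general regret bound we know is $O(\sqrt{dn})$, which follows from the Rademacher estimate of Alon et al.\ \cite{ABDMNY21}; see Anderson and Benedikt \cite{AB25}. Covering theorems for the dictionary itself appear in \cite{BPS09,ABDMNY21,BDR21,ST26}. Running Littlestone's algorithm on a random subsample, as in the proof of Theorem~\ref{thm:littlestone}, is in the spirit of the fractional covers of \cite{ABDMNY21,BDR21}.

Foster, Rakhlin and Sridharan \cite{FRS17} compare online regret with empirical Rademacher complexity in UMD spaces, including hulls of finite dictionaries. Their comparison concerns linearized losses and does not give rates below $\sqrt n$ in the worst case. In the i.i.d.\ setting, the link between discrepancy and margins of voting classifiers, with the exponent $2v/(v+1)$, appears in Alon, Gonen, Hazan and Moran \cite{AGHM21}.

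Our results have some limits. We do not claim that \eqref{eq:q} is optimal for $p<1$, or that the dependence on $d$ in Theorem~\ref{thm:littlestone} is optimal. We also do not know whether the logarithm in Theorem~\ref{thm:param} can be removed, in the comparison of $V_n$ with $V_n^{\mathrm{iid}}$, for every Littlestone dictionary.

\appendix
\section{Proofs}

We use the following form of Maurey's method. Let $\lambda$ be a probability vector, let $a_i\in\R^n$, and let $\kappa>0$ be real. Draw a Poisson number $N$ with mean $\kappa$ and independent indices $I_1,\dots,I_N$ from $\lambda$. Then $Z=\kappa^{-1}\sum_{l\le N}a_{I_l}$ satisfies
\begin{equation}\label{eq:poisson}
\E Z=\sum_i\lambda_ia_i,\qquad \E\|Z-\E Z\|^2=\frac1\kappa\sum_i\lambda_i\|a_i\|^2 .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:code}}]
Suppose that random variables $\Psi_\w$, indexed by the members of a code, satisfy $\E_\epsilon e^{\Psi_\w}\le1$. By Jensen's inequality,
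\begin{equation}\label{eq:kraft}
\E_\epsilon\sup_\w\big\{\Psi_\w-|\w|\big\}\le\log\sum_\w e^{-|\w|}\le0 .
\end{equation}
This holds for each value of the seed, and so also on average over the seed.

(a) Fix $\x$ and $\bmu$. For $u\in\R^n$ let
\[
\Phi_\epsilon(u)=\sum_t\big[2G\epsilon_t(u_t-\bmu_t(\epsilon))-K(u_t-\bmu_t(\epsilon))^2\big],
\]
and put $\tau=K/(2G^2)$. Applying $\cosh z\le e^{z^2/2}$ one round at a time gives $\E_\epsilon\exp(\tau\Phi_\epsilon(\w(\epsilon)))\le1$ for every tree $\w$.

Now fix $\epsilon$ and $f$, and let $\w$ be the random member from Definition~\ref{def:code}. Since $\Phi_\epsilon$ is quadratic and $\w(\epsilon)$ is unbiased,
\begin{align*}
\Phi_\epsilon(f(\x(\epsilon)))
&=\E\,\Phi_\epsilon(\w(\epsilon))+Kn\,\E\|\w(\epsilon)-f(\x(\epsilon))\|^2\\
&\le\frac1\tau\,\E_{\mathrm{seed}}\sup_\w\big\{\tau\Phi_\epsilon(\w(\epsilon))-|\w|\big\}+\frac L\tau+Kn\delta^2 .
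\end{align*}
Take the supremum over $f$ and the expectation over $\epsilon$, and apply \eqref{eq:kraft} and Lemma~\ref{lem:offset}.

(b) Let $\x$ be a $4\delta$-shattered tree of depth $n$ with witness $\bs$. Put $B_\w=\sum_t\epsilon_t\,\sign(\w_t(\epsilon)-\bs_t(\epsilon))$, with $\sign(0)=1$. Then $\E_\epsilon\exp(B_\w/2-n/8)\le1$.

Fix a path, let $f$ realize it, and let $\w$ encode $f$. A term of $B_\w$ can equal $-1$ only if $|\w_t(\epsilon)-f(\x_t(\epsilon))|\ge2\delta$. The expected number of such rounds is at most $n/4$, so $\E B_\w\ge n/2$. Thus \eqref{eq:kraft} gives $n/4-n/8-L\le0$.

(c) By Markov's inequality, with probability at least $1/4$ the random member has length at most $2L$ and error at most $2\delta$. The members of length at most $2L$ therefore form a $2\delta$-cover, and there are at most $e^{2L}$ of them.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:minors}}]
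(a) Fix a nonsingular matrix $B=(h_i(x_j))_{i,j\le k}$, and let $\mu$ be uniform on $x_1,\dots,x_k$. The restriction of $\F$ to these points contains the symmetric convex hull of the rows of $B$, which has Lebesgue volume $2^k|\det B|/k!$. An $L_2(\mu)$-ball of radius $\delta$ has Lebesgue volume at most $(\sqrt{2\pi e}\,\delta)^k$. Hence
\[
2^k|\det B|/k!\le e^k(\sqrt{2\pi e}\,\delta)^k .
\]
Since $k!\le k^k$ and $e\sqrt{2\pi e}/2<6$, the claim follows.

(b) Let $\eta=2\Lambda_k/\sqrt k$. If no such subspace exists, we can choose $h_1,\dots,h_k$ in turn so that each vector $(h_i(x_t))_t$ is at distance more than $\eta$ from the span of its predecessors. The Gram determinant of these vectors, for the normalized inner product, then exceeds $\eta^{2k}$. By the Cauchy--Binet formula it is at most
\[
n^{-k}\binom nk\Lambda_k^{2k}\le\frac{\Lambda_k^{2k}}{k!}\le\Big(\frac{e\Lambda_k^2}{k}\Big)^k\le\eta^{2k},
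\]
a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:balanced}}]
Write $a_i=b_i+r_i$, where $b_i$ lies in the subspace and $\|r_i\|\le\eta$. Start from $\tilde\lambda=\lambda$, and call a coordinate \emph{free} if $0<\tilde\lambda_i<1/k$.

Suppose that $m\ge2k+2$ coordinates are free. Let $W$ be the space of vectors $z$ supported on them with $\sum_iz_i=0$ and $\sum_iz_ib_i=0$. Its dimension is at least $m-k-1\ge m/2$. The positive semidefinite form $z\mapsto\|\sum_iz_ir_i\|^2$ has trace at most $m\eta^2$ on the free coordinates, and hence also on $W$. So there is $z\in W$ with $\sum_iz_i^2=1$ and
\[
\Big\|\sum_iz_ia_i\Big\|^2=\Big\|\sum_iz_ir_i\Big\|^2\le2\eta^2 .
\]
Consider the real numbers $\xi$ for which the free coordinates of $\tilde\lambda+\xi z$ stay in $[0,1/k]$. They form a compact interval with $0$ in its interior. Choose $\xi$ at random from its two endpoints, with mean zero, and replace $\tilde\lambda$ by $\tilde\lambda+\xi z$.

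Each step preserves the total mass and reduces the number of free coordinates, so the procedure stops after at most $M$ steps. At that time at most $2k+1$ coordinates are free, and at most $k$ have value $1/k$ or more. This bounds the support. The process is a martingale, so $\E\tilde\lambda=\lambda$, and orthogonality of its increments gives
\[
\E\Big\|\sum_i(\tilde\lambda_i-\lambda_i)a_i\Big\|^2\le2\eta^2\sum_i\mathrm{Var}(\tilde\lambda_i).
\]
A coordinate that ever moves stays in $[0,1/k]$, so $\mathrm{Var}(\tilde\lambda_i)\le\lambda_i/k$ for every $i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By Lemma~\ref{lem:minors}(a) it suffices to assume $\Lambda_k\le6k\delta$. Put $\beta=\delta\sqrt k$. We may assume $\beta\le1$. Otherwise replace $k$ by $k'=\lfloor\delta^{-2}\rfloor$, which satisfies $\Lambda_{k'}\le\sqrt{k'}\le6k'\delta$ and does not increase $L$.

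Fix a tree $\x$. For $j\ge0$ let $\beta_j=2^{-j}\beta$ and $S_j'=S_n(\beta_j)$. Let $U_j$ consist of the trees of a smallest $\beta_j$-cover of $\cH$ on $\x$, clipped to $[-1,1]$, together with their negatives.

Fix a path $\epsilon$ and $f\in\F$. Write $f=\sum_i\lambda_ig_i$, where $\lambda$ is a probability vector and $g_i\in\cH\cup(-\cH)$. Choose $\bv_i^j\in U_j$ with $\|\bv_i^j(\epsilon)-g_i(\x(\epsilon))\|\le\beta_j$. Then
\begin{equation}\label{eq:chain}
f(\x(\epsilon))=\sum_i\lambda_i\bv_i^0(\epsilon)+\sum_{j\ge1}\sum_i\lambda_i\big(\bv_i^j(\epsilon)-\bv_i^{j-1}(\epsilon)\big).
\end{equation}
We encode the two parts independently. In each case the family of trees and the lengths will not depend on $\epsilon$ or $f$.

\emph{The coarse part.} By Lemma~\ref{lem:minors}(b), applied to the sequence $\x(\epsilon)$, the vectors $\bv_i^0(\epsilon)$ lie within $12\beta+\beta$ of a subspace of dimension at most $k$. Lemma~\ref{lem:balanced} replaces $\lambda$ by an unbiased vector $\tilde\lambda$ with at most $4k$ nonzero entries. The resulting variance is at most $2(13\beta)^2/k=338\delta^2$.

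Let $Q=\lceil k/\beta\rceil$. Round each entry of $\tilde\lambda$, independently and without bias, to an adjacent multiple of $1/Q$. Since $\|\bv_i^0(\epsilon)\|\le1$, this adds variance at most $4k/(4Q^2)\le\delta^2$.

The result is a tree of the form $Q^{-1}\sum_{l\le4k}c_l\bv_l$, where $\bv_l\in U_0$ and the $c_l$ are nonnegative integers with sum at most $Q+4k$. As $Q+8k\le10k/\beta$, the number of such expressions is at most
\[
|U_0|^{4k}\binom{Q+8k}{4k}\le\Big(\frac{5e\,\cN_2(\beta,\cH,n)}{\beta}\Big)^{4k}\le e^{8kS_n(\beta)} .
\]
Give each of them length $8kS_n(\beta)$.

\emph{The fine part.} Since $S_n$ is nonincreasing, $I:=\sum_{j\ge1}\beta_j\sqrt{S_j'}\le2J_n(\beta)$. Independently for each $j\ge1$, apply \eqref{eq:poisson} to the differences $\bv_i^j-\bv_i^{j-1}$, with
\[
\kappa_j=\frac{I\beta_j}{\delta^2\sqrt{S_j'}} .
\]
The $\kappa_j$ are summable, so only finitely many differences are drawn, almost surely. On the path $\epsilon$, the differences at level $j$ have norm at most $3\beta_j$. The sum over all levels is therefore an unbiased estimate of the second part of \eqref{eq:chain}, with variance at most $\sum_j9\beta_j^2/\kappa_j=9\delta^2$.

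This sum is a tree determined by a finite list of triples $(j,\bv,\bv')$ with $\bv\in U_j$ and $\bv'\in U_{j-1}$. Assign to a triple the cost
\[
(j+1)\log2+\log|U_j|+\log|U_{j-1}|\le2S_j',
\]
and to a list the length $\log2$ plus the sum of its costs. The sum of $e^{-\mathrm{cost}}$ over all triples is $1/2$, so the sum of $e^{-\mathrm{length}}$ over all lists is $1$. The expected length is at most $\log2+2\sum_j\kappa_jS_j'=\log2+2I^2/\delta^2$.

\emph{Conclusion.} Add the two trees and their lengths. The total variance is at most $348\delta^2\le(20\delta)^2$. Since $\log2\le kS_n(\beta)\le\delta^{-2}J_n(\beta)^2$, the expected length is at most $(8+1+8)\,\delta^{-2}J_n(\beta)^2$. The two displayed bounds in the theorem follow from Lemma~\ref{lem:code}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:littlestone}}]
In this proof $C$ denotes constants depending only on $v$. For each $\delta\in(0,1]$ and each $n$ we construct a seeded $\big(C(d/\delta)^{2v/(v+1)},\,C\delta\big)$-code.

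Add the zero function to $\cH$. The Littlestone dimension is then at most $2d$. By Sauer's lemma, $\cH$ has at most $2(m+1)^v$ label patterns on any $m$ points. Every member of $\F$ is now a difference of two convex combinations of elements of $\cH$. Encoding the two independently doubles the length and the variance, so it suffices to encode $f=\sum_i\lambda_ih_i$ with $\lambda$ a probability vector.

For a nonempty $\mathcal G\subseteq\cH$ and a point $x$, call a label \emph{preferred} if it maximizes the Littlestone dimension of the set of functions in $\mathcal G$ taking that label at $x$. Ties go to $0$, and the empty set has dimension $-1$. Restricting $\mathcal G$ to the other label strictly lowers its dimension \cite{Lit88}.

\emph{Approximation by subsamples.} Let $j_{\max}=\lceil\log_2n\rceil$. Draw independent uniform variables $\omega_1,\dots,\omega_n\in[0,1]$ and put $T_j=\{t:\omega_t\le2^j/n\}$ for $0\le j\le j_{\max}$. These sets are nested, and the last is $\{1,\dots,n\}$.

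Fix a sequence $x_1,\dots,x_n$ and $h\in\cH$. Let $\sigma_t^j$ be the preferred label at $x_t$ for the set of functions that agree with $h$ at all $x_s$ with $s\in T_j$ and $s<t$. Define $u_t^j(h)=h(x_t)$ if $t\in T_j$, and $u_t^j(h)=\sigma_t^j$ otherwise. Set $u^{-1}(h)=0$. Note that $u^{j_{\max}}(h)=(h(x_t))_t$.

At most $2d$ rounds $t\in T_j$ have $\sigma_t^j\ne h(x_t)$, because each of them lowers the dimension. The event $\sigma_t^j\ne h(x_t)$ is independent of $\omega_t$. Hence, for $j<j_{\max}$,
\[
\frac{2^j}{n}\sum_{t=1}^n\mathbb P\big(\sigma_t^j\ne h(x_t)\big)\le2d .
\]
It follows that $\E\|u^j(h)-(h(x_t))_t\|^2\le2d\,2^{-j}$ for all $j\ge0$, and so
\begin{equation}\label{eq:links}
\E\|u^j(h)-u^{j-1}(h)\|^2\le12d\,2^{-j}.
\end{equation}

\emph{Sampling.} Put
\[
s=(d/\delta)^{2/(v+1)},\qquad r_j=2^j/s,\qquad \kappa_j=\frac{s^v}{d}\max\{r_j^{-3/2},r_j^{-1/2}\}.
\]
Independently for each level $j$, apply \eqref{eq:poisson} with mean $\kappa_j$ to the vectors $u^j(h_i)-u^{j-1}(h_i)$. Denote the Poisson number by $N_j$ and the result by $Z^j$. The seed consists of the sets $T_j$ and the numbers $N_j$. Given the sets $T_j$, the mean of $\sum_jZ^j$ telescopes to $(f(x_t))_t$. By \eqref{eq:poisson} and \eqref{eq:links}, the variance is at most
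\[
\sum_j\frac{12d}{2^j\kappa_j}=\frac{12d^2}{s^{v+1}}\sum_j\min\{r_j^{1/2},r_j^{-1/2}\}\le C\delta^2 .
\]

\emph{Describing $Z^j$ online.} Arrange the label patterns of $\cH$ on the subsequence $(x_t)_{t\in T_j}$ in a prefix tree. It has at most $M_j:=2(|T_j|+1)^v$ leaves, and so fewer than $M_j$ nodes with two children. Order these nodes by time, and lexicographically within each time. At the $l$-th such node, let $b_l$ count the sampled functions, with multiplicity, that pass through the node and then take the label that is not preferred. Each sampled function is counted at most $2d$ times in total. After padding with zeros, $b$ is a sequence of $M_j$ nonnegative integers with sum at most $2dN_j$.

Given the seed, the sequence $b$ and the covariates $x_1,\dots,x_t$, one can reconstruct how many sampled functions have each pattern on $T_j\cap\{1,\dots,t\}$. Indeed, all $N_j$ functions start at the root. At a node with one child they all move to that child, and at a node with two children the next entry of $b$ says how they split. Since $T_{j-1}\subseteq T_j$, these counts determine $Z_t^j$.

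Every sequence $b$ thus defines a strategy, which we let output $0$ from the first infeasible instruction onward. A strategy defines a real-valued tree on any $\x$. We give each $b$ the length $\log\binom{M_j+2dN_j}{M_j}$, which is the logarithm of the number of possible sequences, and we add lengths over the levels.

\emph{Expected length.} Let $\varphi(A,B)=A\log(1+B/A)+B\log(1+A/B)$, extended by continuity to $A,B\ge0$. This function is concave, nondecreasing and positively homogeneous, and $\log\binom{A+B}{A}\le\varphi(A,B)$. The variable $|T_j|$ is binomial with mean at most $2^j$, so $\E M_j\le C2^{jv}=Cs^vr_j^v$. By Jensen's inequality, the expected length is at most
\[
s^v\sum_j\varphi\Big(Cr_j^v,\ 2\max\{r_j^{-3/2},r_j^{-1/2}\}\Big).
\]
We have $\varphi(A,B)\le A\big(1+\log(1+B/A)\big)$, and the same holds with $A$ and $B$ exchanged. The $j$-th term is therefore at most $C\min\{r_j^v,r_j^{-1/2}\}(1+|\log r_j|)$. As $r_j$ is geometric with ratio $2$, the sum is at most $C$. This completes the construction, since $s^v=(d/\delta)^{2v/(v+1)}$.

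The length does not depend on $n$, so Lemma~\ref{lem:code}(b) gives the bound on $\fat_\beta(\F)$. For regret, apply Lemma~\ref{lem:code}(a) with $n\delta^2=(d^2n)^{v/(2v+1)}$. If this choice gives $\delta>1$, the claim follows from $V_n\le2Gn$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:iid}}]
We use the mutual information method of \cite{HO97}. Assume $\Lambda_k>0$, and put $\delta=\Lambda_k/(7k)$, $r=\min\{k,n\delta^2/32\}$ and $N=\lfloor e^r\rfloor$. By Lemma~\ref{lem:minors}(a), $\Ent(\delta)>k$. Hence there are a measure $\mu$ and functions $f_1,\dots,f_N\in\F$ at pairwise $L_2(\mu)$-distance more than $\delta$.

Choose $i$ uniformly at random. Draw $x_t$ from $\mu$, and $y_t\in\{\pm1\}$ with conditional mean $f_i(x_t)/2$. Note that $f_i/2\in\F$. Let $P_i$ be the law of the $n$ pairs, and let $\mathcal I$ be the mutual information between $i$ and the data.

Two distributions on $\{\pm1\}$ with means $u,u'\in[-1/2,1/2]$ have Hellinger affinity at most $1-(u-u')^2/8$ and Kullback--Leibler divergence at most $\frac43(u-u')^2$. By the first fact, $P_i$ and $P_j$ have affinity at most $e^{-n\delta^2/32}$ for $i\ne j$. Using $\sum_jz_j\le(\sum_j\sqrt{z_j})^2$ and Jensen's inequality,
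\[
\mathcal I=\log N-\E\log\sum_j\frac{dP_j}{dP_i}
\ge\log N-2\log\big(1+Ne^{-n\delta^2/32}\big)\ge r-3\log2 .
\]
Let $m_t$ be the conditional mean of $f_i(x_t)/2$ given $x_t$ and the earlier data. By the chain rule and the second fact, every forecaster satisfies
\[
\mathcal I\le\frac43\sum_t\E\big(f_i(x_t)/2-m_t\big)^2\le\frac43\sum_t\E\big(f_i(x_t)/2-\pred_t\big)^2 .
\]
The last sum is the expected regret against $f_i/2$. Therefore $V_n^{\mathrm{iid}}\ge\frac34r-2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:projective}}]
Let $\X$ be the disjoint union, over all primes $r$, of the $v$-dimensional projective spaces over $\mathbb F_r$. Let $\cH$ consist of the indicators of their hyperplanes.

In a shattered tree, follow the path on which all labels are $1$. Its points lie in one hyperplane. None of them is in the span of its predecessors, since its label would then be forced. So the depth is at most $v$. The VC dimension is at most the Littlestone dimension.

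The space over $\mathbb F_r$ has $N$ points and $N$ hyperplanes, where $r^v\le N\le2r^v$. Each point lies on $(r^v-1)/(r-1)$ hyperplanes, and each pair of points lies on $(r^{v-1}-1)/(r-1)$. For the incidence matrix $B$, the matrix $BB^\top$ is therefore $r^{v-1}$ times the identity plus a nonnegative multiple of the all-ones matrix. All singular values of $B$ are thus at least $r^{(v-1)/2}$, and $\Lambda_N\ge r^{(v-1)/2}$. By Bertrand's postulate we can choose $r$ of order $n^{1/(2v+1)}$, and Lemma~\ref{lem:iid} with $k=N$ gives the regret bound.

Let $\gamma=r^{(v-1)/2}/N$. For every $\sigma\in\{\pm1\}^N$, the solution of $Bc=\gamma\sigma$ has $\sum_i|c_i|\le1$. Hence $\fat_{2\gamma}(\F)\ge N$. Since $\gamma$ is of order $r^{-(v+1)/2}$, the second bound follows for small $\beta$, again by Bertrand's postulate. For the remaining $\beta\le1$ use $\fat_\beta(\F)\ge1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
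Let $\nu=2p/(2-p)$, so that $\nu\ge2$ and $2\nu/(\nu+2)=p$. For $k\in\{1,2,4,\dots\}$ put
\[
\beta_k=k^{-1/\nu}=k^{1/2-1/p},\qquad d_k=\lceil\beta_k^{-a}\rceil,\qquad
\X_k=\{\pm1\}^k\times\{1,\dots,2^{d_k}\}^k .
\]
Let $\X$ be the disjoint union of the $\X_k$. The dictionary consists of the zero function and the functions
\[
h_{k,i,\vartheta}(u,z)=\beta_k\,u_i\,\sign(z_i-\vartheta),\qquad i\le k,\quad \vartheta\in\{1,\dots,2^{d_k}\},
\]
where $\sign(0)=1$ and $h_{k,i,\vartheta}$ vanishes outside $\X_k$.

\emph{Sequential entropy of the dictionary.} Functions with $\beta_k\le\beta$ are uniformly within $\beta$ of zero. The others have $k<\beta^{-\nu}$ and $d_k\le\beta^{-a}+1$, so there are at most $2\beta^{-\nu}2^{\beta^{-a}+1}$ of them. This proves the second bound in \eqref{eq:hyp}, even for the supremum norm.

\emph{Classical entropy of the hull.} Fix $\mu$ and $\eta\in(0,1]$, and let $\mu_k=\mu(\X_k)$. If $\beta_k^2\mu_k\le\eta^2$, the zero function covers all $h_{k,i,\vartheta}$ at radius $\eta$. Otherwise $\beta_k>\eta$. For $\vartheta<\vartheta'$, the squared distance between $h_{k,i,\vartheta}$ and $h_{k,i,\vartheta'}$ is
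\[
4\beta_k^2\,\mu\{(u,z)\in\X_k:\vartheta\le z_i<\vartheta'\}.
\]
For fixed $k$ and $i$, these functions are therefore covered by at most $1+4\beta_k^2\mu_k/\eta^2\le5\beta_k^2\mu_k/\eta^2$ balls. Since $\nu\ge2$, we have $k\beta_k^2=\beta_k^{2-\nu}\le\eta^{2-\nu}$. Summing over $i$ and $k$ gives
\[
N(\eta,\cH,L_2(\mu))\le1+5\eta^{-\nu}.
\]
The Ball--Pajor theorem \cite[Theorem 2.6.9]{vdVW96} states that if a class bounded by $1$ has $L_2(\mu)$ covering numbers at most $A'\eta^{-\nu}$ for $\eta\in(0,1)$, then its convex hull has entropy at most $C(A',\nu)\,\delta^{-2\nu/(\nu+2)}$. Applied to $\cH\cup(-\cH)$, it gives the first bound in \eqref{eq:hyp}.

\emph{The adversary.} Let $m_k=k\lceil k/\beta_k^2\rceil$, so that $k^2\le\beta_k^2m_k\le2k^2$. Given $n$, take the largest $k$ with $d_km_k\le n$. Such a $k$ exists because $d_1m_1=1$. We drop the subscript $k$ from $\beta_k,d_k,m_k$.

All outcomes are independent uniform signs, so the forecaster's expected loss is at least $1$ per round. The first $dm$ rounds form $d$ phases of length $m$. For each $i\le k$ the adversary maintains an interval of candidate thresholds, initially $\{1,\dots,2^d\}$. During a phase, $z_i$ is the last point of the lower half of this interval. The covariate is $x_t=(u_t,z)$, where $u_t$ cycles through the rows of a $k\times k$ Hadamard matrix. At the end of the phase let
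\[
b_i=\sign\Big(\sum_{t\in\text{phase}}y_tu_{t,i}\Big).
\]
Keep the lower half of the $i$-th interval if $b_i=1$, and the upper half otherwise. After the last phase, each interval is a single point $\vartheta_i$. In any remaining rounds, present a covariate outside $\X_k$.

Let $f=\frac1{4k}\sum_ih_{k,i,\vartheta_i}\in\F$. In every phase $f(x_t)=\frac{\beta}{4k}\sum_iu_{t,i}b_i$, with the signs $b_i$ of that phase. Khintchine's inequality and the orthogonality of the Hadamard matrix give
\[
\E\sum_{t\in\text{phase}}2y_tf(x_t)\ge\frac\beta2\sqrt{\frac m2}\ge\frac{k}{2\sqrt2},
\qquad
\sum_{t\in\text{phase}}f(x_t)^2=\frac{\beta^2m}{16k}\le\frac k8 .
\]
The loss of $f$ on round $t$ is $1-2y_tf(x_t)+f(x_t)^2$, and $f$ vanishes after the last phase. The expected regret is therefore at least $kd/5$.

Finally, put $\delta=k^{-1/p}$, so that $\beta=\delta^{1-p/2}$. Then $kd$ is of order $\delta^{-q}$ and $dm$ is of order $\delta^{-q-2}$. By the maximality of $k$, the product $dm$ is also of order $n$. Hence $kd$ is of order $n^{q/(q+2)}$.
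\end{proof}

\begin{remark}\label{rem:D}
Take $d_k=d$ for all $k$ in this construction, and let $\log n\le d\le n$. The same proof gives $D=O(d)$, $\Ent(\delta)=O(\delta^{-p})$ and $V_n\ge c\,d\,(n/d)^{p/(p+2)}$. By Lemma~\ref{lem:minors}(a), $\Lambda_k/k=O(k^{-1/p})$. So $V_n$ is of order $D\,P(n/D)$, with constants depending only on $p$.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rates}}]
For $u\le1$ we have $S_n(u)\le Cu^{-a}$, and so $J_n(\beta)\le C\beta^{1-a/2}$ for all $\beta>0$. Apply Theorem~\ref{thm:main} with $k=\lceil A\delta^{-p}\rceil$. It gives, for every $n$, an $(L,20\delta)$-code with
\[
L\le C\delta^{-2}\,\delta^{(1-p/2)(2-a)}=C\delta^{-q}.
\]
Parts (b) and (c) of Lemma~\ref{lem:code} give the bounds on the dimension and the entropy. Part (a), with $\delta=n^{-1/(q+2)}$, gives the bound on regret. The last assertion is Theorem~\ref{thm:lower}.
\end{proof}

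\begin{proof}[\textbf{Proof of Theorem~\ref{thm:param}}]
For the lower bound we may assume $P(n)\ge2$. Let $k=\lfloor P(n)/2\rfloor\ge P(n)/4$. By the definition of $P$, we have $n\Lambda_k^2/k^2\ge P(n)-k\ge k$. Now apply Lemma~\ref{lem:iid}.

For the upper bound, note that $S_n(u)\le D$ for $u\ge1/n$, while
\[
\int_0^{1/n}\sqrt{S_n(u)}\,du\le\int_0^{1/n}\sqrt{(n+1)\log(4/u)}\,du\le C\sqrt{D/n}.
\]
Hence $J_n(\beta)\le C\beta\sqrt D$ for all $\beta\ge n^{-1/2}$. For any $k$, apply Theorem~\ref{thm:main} with $\delta=\max\{\Lambda_k/k,\,n^{-1/2}\}\le1$. This gives $V_n\le C(kD+n\Lambda_k^2/k^2)$. Minimize over $k$, and use that $P$ is nondecreasing.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:binary}}]
If the Littlestone dimension is $d<\infty$, then $\cN_2(\beta,\cH,n)\le(n+1)^d$ for all $\beta$ \cite{BPS09,RST15}. So $D=O(\log n)$ in cases (a) and (b).

(a) Here $\Lambda_k=0$ for $k>|\cH|$, so $P$ is bounded. Apply Theorem~\ref{thm:param}.

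(b) If all $k\times k$ minors vanished, the span of $\cH$ would have dimension less than $k$. Its members would be determined by their values at fewer than $k$ fixed points, and $\cH$ would be finite. Minors are integers, so $\Lambda_k\ge1$ for all $k$, and $\theta\in[0,1/2]$. Lemma~\ref{lem:iid} gives $V_n=\Omega(n^{1/3})$, and Theorem~\ref{thm:littlestone} gives the upper bound.

For $\theta'\in(\theta,1)$ we have $\Lambda_k=O(k^{\theta'})$, so Theorem~\ref{thm:param} gives $V_n=O(n^{1/(3-2\theta')}\log n)$. For $\theta'<\theta$, infinitely many $k$ satisfy $\Lambda_k\ge k^{\theta'}$. For these $k$, Lemma~\ref{lem:iid} gives $V_n\ge ck-2$ at $n=\lceil k^{3-2\theta'}\rceil$.

(c) Follow a uniformly random path in a shattered tree of depth $n$, and use its labels in $\{0,1\}$ as outcomes. Some $h\in\cH$ has zero loss, while the forecaster's expected loss is at least $1/4$ per round.
\end{proof}

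\begin{proof}[\textbf{Proof of Proposition~\ref{prop:alg}}]
Square loss on $[-1,1]$ is $\frac12$-mixable. For each seed, the cumulative loss of \eqref{eq:aa} is therefore at most $\sum_t(\bar w_t-y_t)^2+2|\w|$ for every member $\w$ of the code \cite{Vovk01}. Undoing the clipping only increases this bound. Fix the data and $f\in\F$, and average over the seed and the random member that encodes $f$. By unbiasedness, the average is at most $\sum_t(f(x_t)-y_t)^2+n\delta^2+2L$. By convexity, averaging the predictions over the seed does not increase the loss.
\end{proof}

\end{document}
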